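# Risk-Averse Influence Maximization When Negative Opinions Propagate: A Sharp Threshold at the Quality Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the independent cascade model with negative opinions (IC-N) of Chen et al. (2011), each buyer is satisfied with probability $q$, the *quality factor*, and everyone influenced through a dissatisfied buyer turns negative. The expected number of positive nodes is submodular. The number itself is not even monotone, since one extra seed can stake a whole campaign on one person's experience. We determine how much protection against this risk can be computed efficiently.

Fix $q\in(0,1)$ and $\epsilon>0$, and let the seed budget be at least a sufficiently large constant times $\log n$. On every $n$-node graph, the ordinary greedy seed set is within a factor $\min\{q,1-1/e\}-\epsilon$ of optimal for all nondecreasing concave utilities with $u(0)=0$ at once. Achieving $\min\{q,1-1/e\}+\epsilon$ is NP-hard. For the spread guaranteed with a fixed confidence $\alpha$, the same seed set is a constant-factor approximation when $\alpha<q$, while every constant factor is NP-hard when $q<\alpha<1$. This barrier survives a small linear number of extra seeds, but disappears if the seller can ensure that constantly many seeds are satisfied. The condition on the budget cannot be dropped: the greedy algorithm needs $\Omega(\log n)$ seeds, and under the Exponential Time Hypothesis no polynomial-time algorithm has a constant ratio for all budgets.

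**keywords:** influence maximization; negative opinions; risk aversion; hardness of approximation

## 1 Introduction

A seller who launches a product by word of mouth usually gets one attempt. If a well-connected early customer receives a defective unit, the complaint may reach most of the market before any recommendation does. The seller therefore cares about the chance of failure as well as the average result.

Chen et al. [6] introduced the IC-N model to describe such complaints. Influence travels as in the independent cascade (IC) model [12]. A node that tries the product is satisfied with probability $q$, and a node activated by a negative neighbor becomes negative. They proved that the expected number of positive nodes is monotone and submodular, so the greedy algorithm approximates its maximum within $1-1/e$. They also found that these properties fail for the other objectives they tried, and called for new techniques.

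The expectation hides the main danger of negative word of mouth. It would be unchanged if each node activated at time $t$ were positive with probability $q^{t+1}$ *independently* of all others. Contagion matters because it makes many nodes fail together. We therefore study two standard objectives that see the whole distribution: the expected value of a concave utility, and the spread that is reached with a prescribed confidence. Neither is monotone or submodular in the IC-N model. Throughout, $q\in(0,1)$ is fixed, $n$ is the number of nodes, and $k$ is the budget.

First, we bound the variance of the positive spread in every graph (Section 3). Once the seeds' own experiences are fixed, it is $O(\log n)$ times the spread times the largest *marginal gain* of an additional seed. The reason is specific to imperfect quality. Seeding a node is useful even if the cascade would reach it anyway, because doing so shortens the chains along which defects occur. A node on which much of the outcome depends thus has a large marginal gain, and the greedy algorithm leaves no such node unseeded.

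Second, we deduce guarantees for the greedy algorithm when $k\ge C\log n$ (Section 4). Without knowing the utility, it achieves a ratio arbitrarily close to $\min\{q,1-1/e\}$. It also achieves a constant ratio at every fixed confidence level below $q$.

Third, we show that both thresholds are exact unless P = NP (Section 5). There are instances in which some $k\le\sqrt n$ seeds succeed with probability close to one, yet it is NP-hard to do appreciably better than probability $q$, even with $\delta n$ seeds for a small constant $\delta$. Section 6 shows that small budgets are harder still.

Finally, we show that inspecting the free samples of constantly many seeds removes the barrier, again for $k\ge C\log n$ (Section 7). In the worst case, a constant amount of quality control is thus worth more to an efficient seller than $\delta n$ additional seeds.

### 1.1 Related work

Work following [6] includes faster heuristics for IC-N [11], richer opinion models [9], and a threshold model with negative influence [21]. These papers optimize expected values.

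Risk has been studied in models without negative opinions. Zhang et al. [22] minimize the number of seeds subject to a probabilistic coverage guarantee. Their error depends on a concentration property, which they prove for one-way bipartite graphs and observe empirically elsewhere. Maehara [14] shows that the conditional value at risk of a random submodular function is inapproximable, and Ohsaka and Yoshida [17] optimize portfolios of seed sets instead. In the IC model the expected value of a given concave utility is submodular, because each outcome is a coverage function. Our hardness results for utilities are therefore caused by the negative opinions.

The closest variance bound is due to Sadeh, Cohen and Kaplan [20]. For $\tau$-step cascades without negative opinions, they bound the variance by $\tau$ times the spread times the largest *stand-alone* spread of a non-seed. That last quantity need not decrease as seeds are added, whereas the marginal gain does.

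Several of our tools are borrowed. Lemma 3.1 adapts the hybrid argument of O'Donnell, Saks, Schramm and Servedio [16], whose inequality is well known in percolation [7]. We apply it to the reverse searches of Borgs et al. [4]. Section 5 starts from the standard encoding of label cover as red-blue set cover [5]. The trees of Section 6 refine the critical tree example of [20], using an estimate of the kind developed by Lyons [13].

## 2 The IC-N Model and Risk-Averse Objectives

Let $G=(V,E,p)$ be a directed graph with $n\ge2$ nodes and edge probabilities $p$, and let $q\in(0,1)$ be a fixed rational. Constants may depend on $q$.

We use an equivalent description of the model of [6]. Every node $z$ independently draws a pair $\omega_z=(\lambda_z,\xi_z)$.

- The *list* $\lambda_z$ contains each in-neighbor $u$ independently with probability $p(u,z)$, in uniformly random order. The edge $(u,z)$ is *live* if $u\in\lambda_z$.
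- The *coin* $\xi_z\in\{0,1\}$ equals 1 with probability $q$, independently of the list.

Let $d(z,v)$ and $d(S,v)$ denote distances along live edges. Given seeds $S$, node $v$ is activated at time $d=d(S,v)$. If $0<d<\infty$, its *parent* is the first $u\in\lambda_v$ with $d(S,u)=d-1$. Following parents gives the *route* $v=v_0,v_1,\dots,v_d\in S$. Write $r_S(v)=v_d$ and $P_S(v)=\{v_0,\dots,v_{d-1}\}$. If $d=\infty$, there is no route, $P_S(v)=\emptyset$, and $q^d=dq^d=0$.

A node is *positive* if it has a route and all coins on the route equal 1. Let $X(S)$ be the number of positive nodes. Then
$$\sigma(S):=\mathbb E X(S)=qW(S),\qquad\text{where}\quad W(S)=\sum_v\mathbb E\,q^{d(S,v)}\ge |S|.$$
The function $W$ is monotone and submodular [6, Theorem 2.1]. Put
$$W^*=\max_{|S|\le k}W(S),\qquad \mathrm{OPT}=qW^*,\qquad \gamma(S)=\max_z\,[W(S\cup\{z\})-W(S)].$$

A *utility* is a nondecreasing concave function $u$ on $[0,\infty)$ with $u(0)=0$. It is *capped* if $u(x)=\min\{x,T\}$ for some $T$. Our objectives are $\mathbb E\,u(X(S))$ and the *spread at confidence* $\alpha$,
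$$Q_\alpha(S)=\max\{t:\Pr[X(S)\ge t]\ge\alpha\}.$$
Approximation ratios are measured against the best set of at most $k$ seeds for the objective in question.

### 2.1 Why a seed can hurt

Take $m$ seeds, each with one child that points to $D$ private leaves. For large $m$, about $q^3mD$ leaves are positive with high probability. Now also seed a node that points directly to every leaf. The mean increases, but with probability $1-q$ no leaf is positive. For fixed $\alpha\in(q,1)$, the value $Q_\alpha$ falls from $\Theta(mD)$ to at most $2m$.

### 2.2 Properties of the model

**LEMMA 2.1.** *Let $\omega$ and $\omega'$ differ only at $z$. If $z\notin P_S(v)$ in $\omega$, then $d(S,v)$ is no larger in $\omega'$ than in $\omega$. If $z\notin P_S(v)$ in both, then $v$ has the same route in both, or has none in either.*

*Proof.* Rank the live paths $v_d\to\dots\to v_0=v$ with $v_d\in S$ by length, and then lexicographically by the position of $v_1$ in $\lambda_{v_0}$, of $v_2$ in $\lambda_{v_1}$, and so on. The route is the unique first path. Whether a path is live, and its sequence of positions, depend only on the lists of $v_0,\dots,v_{d-1}$. A route with $z\notin P_S(v)$ is therefore live in the other configuration, with the same length and positions. Both claims follow. □

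**DEFINITION 1.** *A set $S$ of $k$ nodes is $\epsilon$-greedy if $W(S)\ge(1-1/e-\epsilon)W^*$ and $\gamma(S)\le 2W(S)/k$.*

For $\epsilon\in(0,1)$, the greedy algorithm of [6, 12] returns such a set with high probability in polynomial time. Indeed, polynomially many simulations let each step choose a node whose gain in $W$ is within an additive $\epsilon$ of the best. The analysis of [15] then gives $W(S)\ge(1-1/e)W^*-\epsilon k$. By submodularity each step gains at least $\gamma(S)-\epsilon$, so $\gamma(S)\le W(S)/k+\epsilon$. Both conditions follow because $W^*\ge W(S)\ge k$.

## 3 Fluctuations of Positive Influence

Let $\omega^z$ be $\omega$ with the pair $\omega_z$ drawn afresh, and write $F^z=F(\omega^z)$. We state the main estimate in a form that will be used twice.

Fix a set $A\subseteq V$. For a node $v$, let $B_v=\{z:d(z,v)<d(A,v)\}$, and call $d(z,v)$ the *level* of $z$. The *reverse search* from $v$ reads lists level by level, in a fixed order within each level. It stops when the next level is empty or contains a node of $A$. It reads exactly the lists of $B_v$, determines $d(A,v)$, and reads no coins.

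**LEMMA 3.1.** *Let $F=\sum_v f_v$ with $f_v=a_v\prod_{z\in C_v}\xi_z$. Suppose that*

1. *$a_v\in\{0,1\}$ is determined by the reverse search from $v$, and is 0 if $d(A,v)=\infty$;*
2. *$C_v$ is determined by the lists of all nodes, and when $a_v=1$ it consists of one node from each level $j<d(A,v)$.*

*Then*
$$\operatorname{Var}F\le\frac{\gamma(A)}{1-q}\sum_z\mathbb E(F-F^z)_+.$$

*Proof.* Fix $v$, and let $x,y$ be independent copies of $\omega$. Suppose that the reverse search in $x$ reads $z_1,\dots,z_\tau$. Let $H_t$ record the first $t$ nodes and their lists. Let $x_t$ be $x$ with the pairs at $z_1,\dots,z_t$ replaced by those of $y$.

Given $H_\tau$, the configuration $x_\tau$ has the law of $\omega$, and it is independent of the coins of $x$ on $B_v$. All lists of $x$ are determined by $H_\tau$ and $x_\tau$. Hence
$$\mathbb E[f_v(x)\mid H_\tau,x_\tau]=a_vq^{d(A,v)},$$
where the right side is evaluated in $x$ and depends only on $H_\tau$. It follows that $\mathbb E[f_v(x)F(x_\tau)]=\mathbb Ef_v\cdot\mathbb EF$, and so
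$$\operatorname{Cov}(f_v,F)=\sum_{t\ge1}\mathbb E\Big[\mathbf 1\{t\le\tau\}\,f_v(x)\big(F(x_{t-1})-F(x_t)\big)\Big].\tag{3.1}$$

Condition on a record $H_{t-1}$ after which the search continues. It determines $z=z_t$ and the level $j$ of $z$. The pair $(x_{t-1},x_t)$ has the law of $(\omega,\omega^z)$. It is independent of the coins of $x$ at $z_1,\dots,z_{t-1}$, which have not been read.

Condition also on this pair. All lists of $x$ are now fixed, and hence so are $a_v$ and $C_v$. If $a_v=1$, then $C_v$ contains $j$ nodes of level less than $j$, all among $z_1,\dots,z_{t-1}$. The conditional expectation of $f_v(x)$ thus lies in $[0,q^j]$. Substituting in (3.1),
$$\operatorname{Cov}(f_v,F)\le\sum_z\mathbb E\big[q^{d(z,v)}\mathbf 1\{z\in B_v\}\big]\cdot\mathbb E(F-F^z)_+.\tag{3.2}$$

If $z\in B_v$, then $d(A,v)\ge d(z,v)+1$. Therefore, for every $z$,
$$\gamma(A)\ge\sum_v\mathbb E\big[(q^{d(z,v)}-q^{d(A,v)})\mathbf 1\{z\in B_v\}\big]\ge(1-q)\sum_v\mathbb E\big[q^{d(z,v)}\mathbf 1\{z\in B_v\}\big].$$
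Summing (3.2) over $v$ completes the proof. □

For $b\in\{0,1\}^S$, let $X_b(S)$ be the number of positive nodes when the seeds' coins are set to $b$. Its mean is $\sum_{s\in S}w_sb_s$, where
$$w_s=\sum_v\mathbb E\big[q^{d(S,v)}\mathbf 1\{r_S(v)=s\}\big],\qquad \sum_{s\in S}w_s=W(S).$$

**THEOREM 3.1.** *For every influence graph, every nonempty $S$, and every $b\in\{0,1\}^S$,*
$$\operatorname{Var}X_b(S)\le\frac{2\,\gamma(S)\,W(S)}{(1-q)^2}\,\ln\frac n{|S|}.$$

*Proof.* Apply Lemma 3.1 with $A=S$, $C_v=P_S(v)$, and $a_v=b_{r_S(v)}$ when $v$ has a route. The reverse search sees every shortest path from $S$ to $v$, so it determines $a_v$.

Fix $v$. Write $d,P$ for $d(S,v),P_S(v)$ in $\omega$, and $d',P'$ for the same objects in $\omega^z$. By Lemma 2.1, $f_v>f_v^z$ requires $z\in P$ or $z\in P'\setminus P$. In the second case $d'\le d$. Given the lists of both configurations, $f_v=1$ has probability at most $q^d$. Thus
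$$\Pr[f_v>f_v^z]\le\mathbb E[q^d\mathbf 1\{z\in P\}]+\mathbb E[q^{d'}\mathbf 1\{z\in P'\}]=2\,\mathbb E[q^d\mathbf 1\{z\in P\}].$$
Summing over $z$ and $v$ gives
$$\operatorname{Var}X_b(S)\le\frac{2\gamma(S)}{1-q}\sum_v\mathbb E\big[d(S,v)\,q^{d(S,v)}\big].\tag{3.3}$$

Give each pair $(v,\omega)$ probability $\Pr[\omega]\,q^{d(S,v)}/W(S)$. Under this distribution $q^{-d}$ has mean at most $n/W(S)\le n/|S|$. By Jensen's inequality, $d$ has mean at most $\ln(n/|S|)/\ln(1/q)$. Since $\ln(1/q)\ge1-q$, the theorem follows from (3.3). □

**Remark.** The sum in (3.3) equals $q\,\partial W(S)/\partial q$. Apart from the seeds' own coins, the risk of a campaign is thus controlled by the product of two marginal values: that of one more seed, and that of better quality.

## 4 Greedy Seeds under Risk Aversion

Let $S$ be $\epsilon$-greedy, and put $Z=\sum_{s\in S}w_s\xi_s$. Conditioning on the seeds' coins, Theorem 3.1 gives
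$$\mathbb E(X(S)-Z)^2\le\kappa\,W(S)^2,\qquad \kappa=\frac{4\ln n}{(1-q)^2k}.\tag{4.4}$$
For $k\gg\log n$, the whole cascade therefore behaves like a weighted sum of independent coins. Define $c_q=1/2$ for $q\ge1/2$, and $c_q=q/2$ for $q<1/2$.

**LEMMA 4.1.** $\Pr[Z\ge c_qW(S)]\ge q$.

*Proof.* Write $W=W(S)$. Suppose first that $q\ge1/2$. The biased Erdős–Ko–Rado theorem [1] says that a random set, containing each element independently with probability $r\le1/2$, belongs to a given pairwise intersecting family with probability at most $r$. The subsets of $S$ of weight greater than $W/2$ form such a family. Applying the theorem to the seeds with coin 0 gives $\Pr[Z<W/2]\le1-q$.

Now let $q<1/2$. If some $w_s\ge qW/2$, the event $\xi_s=1$ suffices. Otherwise $\operatorname{Var}Z\le q^2(1-q)W^2/2$, and Cantelli's inequality gives
$$\Pr[Z<qW/2]\le\frac{1-q}{3/2-q}\le1-q.\qquad\square$$

We also need to rule out a competitor that wins by gambling. An arbitrary seed set need not be concentrated, and adding seeds to it can destroy its best outcomes. We therefore keep its routes and use additional seeds only to truncate them.

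**LEMMA 4.2.** *For every $\epsilon\in(0,1)$ there is $C$ such that, if $k\ge C\ln n$ and $|S'|\le k$, then*
$$\Pr[X(S')>(1+\epsilon)W^*]<\epsilon.$$
*This remains true if all coins of $S'$ are set to 1.*

*Proof.* Let $\delta=\epsilon/4$, $j=\lceil\delta k\rceil$ and $L=\lceil\ln n/(1-q)\rceil$. Obtain $A$ from $S'$ by $j$ exact greedy steps, stopping early if $A=V$. For large $C$, submodularity gives
$$\gamma(A)\le W(A)/j,\qquad W(A)\le(1+j/k)W^*\le(1+2\delta)W^*.$$

Set $a_v=\mathbf 1\{d(A,v)\le L\}$. If $d(S',v)\le L$, let $C_v$ consist of the first $d(A,v)$ nodes $v_0,v_1,\dots$ of the route of $v$ under $S'$. Otherwise let $C_v=P_A(v)$. Routes are shortest paths, so Lemma 3.1 applies to the resulting $F$. Moreover,
$$\mathbb EF\le W(A),\qquad X(S')\le F+F_0,$$
where $F_0$ counts the positive nodes with $d(S',v)>L$. We have $\mathbb EF_0\le nq^L\le1$. These bounds also hold when the coins of $S'$ are set to 1.

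Let $\Gamma_v$ be the union of those sets among $P_{S'}(v)$ and $P_A(v)$ that have at most $L$ elements. Suppose that $z\notin\Gamma_v$ in both $\omega$ and $\omega^z$. By Lemma 2.1, if either route has length at most $L$ in one configuration, it is the same in the other. Hence $f_v=f_v^z$.

The same lemma shows that if $z\notin\Gamma_v$ in $\omega$, then $a_vq^{d(A,v)}$ is at least as large in $\omega^z$ as in $\omega$. As in Theorem 3.1, we conclude that
$$\sum_z\Pr[f_v>f_v^z]\le2\,\mathbb E\big[|\Gamma_v|\,a_vq^{d(A,v)}\big]\le4L\,\mathbb Ef_v.$$
So $\operatorname{Var}F\le4LW(A)^2/((1-q)j)$. By the inequalities of Chebyshev and Markov,
$$\Pr[F>(1+3\delta)W^*]+\Pr[F_0>\delta W^*]\le\frac{16L}{(1-q)\delta^3k}+\frac1{\delta k}.$$
This is less than $\epsilon$ for large $C$. □

**THEOREM 4.1.** *For all $q,\epsilon\in(0,1)$ there is $C$ with the following property. In every influence graph with $k\ge C\ln n$, every $\epsilon$-greedy set $S$ satisfies*

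*(a) for every utility $u$,*
$$\mathbb E\,u(X(S))\ge\big(\min\{q,1-1/e\}-2\epsilon\big)\max_{|S'|\le k}\mathbb E\,u(X(S'));$$

*(b) for every $\alpha\in[\epsilon,q-\epsilon]$,*
$$Q_\alpha(S)\ge\big(c_q(1-1/e)-3\epsilon\big)\max_{|S'|\le k}Q_\alpha(S').$$

*Proof.* Choose $C$ so that Lemma 4.2 applies and $\kappa\le q^2\epsilon^3$. Write $W=W(S)$.

(a) By Jensen's inequality, every competitor has expected utility at most $u(\mathrm{OPT})$. Also,
$$u(x)\ge u(\mathrm{OPT})\,\frac{\min\{x,\mathrm{OPT}\}}{\mathrm{OPT}}.$$
It suffices to bound $\mathbb E\min\{X(S),\mathrm{OPT}\}$ from below. Since $0\le Z\le W$, we have $\min\{Z,\mathrm{OPT}\}\ge(Z/W)\min\{W,\mathrm{OPT}\}$. By (4.4), $\mathbb E|X(S)-Z|\le\epsilon\,\mathrm{OPT}$. Since $\mathbb EZ=qW$,
$$\mathbb E\min\{X(S),\mathrm{OPT}\}\ge\min\{\sigma(S),q\,\mathrm{OPT}\}-\epsilon\,\mathrm{OPT}.$$
Now use $\sigma(S)\ge(1-1/e-\epsilon)\mathrm{OPT}$.

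(b) By (4.4), $\Pr[|X(S)-Z|>\epsilon W]\le\epsilon$. Together with Lemma 4.1, this gives $Q_\alpha(S)\ge(c_q-\epsilon)W$ for $\alpha\le q-\epsilon$. Lemma 4.2 gives $Q_\alpha(S')\le(1+\epsilon)W^*$ for $\alpha\ge\epsilon$. The claim follows from $W\ge(1-1/e-\epsilon)W^*$. □

## 5 The Quality Barrier

The greedy algorithm loses a factor $q$ because it may stake everything on one influential seed. One might hope to do better by avoiding such a node. The difficulty is that the node can also be activated indirectly. We show that keeping the cascade away from it is NP-hard.

We reduce from binary constraint satisfaction. An instance has $k$ constraints, each listing at least one allowed pair of labels for two distinct variables. Its *value* is the largest fraction of constraints satisfied by one assignment. For every fixed $\eta>0$, it is NP-hard to distinguish value 1 from value at most $\eta$ [2, 3, 19].

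Fix a small rational $\epsilon>0$. By duplicating all constraints equally, assume $k\ge8/(q\epsilon)$. Let $\deg(x)$ be the number of constraints on variable $x$.

**Construction.** Let $\mathcal T$ be an out-tree whose leaves, called *tips*, all have depth $h$. In this section $\mathcal T$ will be a single node. Section 6 uses a larger tree. The graph contains $\mathcal T$ and the following parts.

- There is a *label node* $(x,a)$ for every variable $x$ and label $a$. It points to the root of $\mathcal T$ with probability $\epsilon\deg(x)/(2k)$. All other edges have probability 1.
- There is a *candidate* $(e,a,a')$ for every constraint $e=(x,y)$ and allowed pair $(a,a')$. It points to $(x,a)$ and $(y,a')$.
- Every constraint has $M$ private directed paths of $h+3$ nodes, called *channels*. Each candidate of the constraint points to the first node of each of its channels.
- The last node of each channel points to $D$ private *customers*. Each customer also has one in-edge from a tip, and all tips have equally many customers.

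Let $n_0\ge k$ be the total number of label nodes, candidates and tree nodes. Choose the least integers $M$ and $D$ such that $D$ is a multiple of the number of tips and
$$M\ge\max\Big\{n_0,\frac2{\epsilon q^{h+5}}\Big\},\qquad D\ge\frac{2(h+4)}{\epsilon q^{h+5}}.$$
There are $N=kMD$ customers. Put $T=Nq^{h+5}/2$ and $K=\epsilon T/D$. Then $K\ge k$, and at most $kM(h+4)\le\epsilon T$ nodes are not customers.

**LEMMA 5.1.** *If the instance is satisfiable, some set $S$ of $k$ seeds has $\Pr[X(S)\ge T]\ge1-2\epsilon$.*

*Proof.* Seed the $k$ candidates of a satisfying assignment. At most one label per variable is activated, so the root is activated with probability at most $\sum_x\epsilon\deg(x)/(2k)=\epsilon$.

Condition on the root staying inactive, an event independent of all coins. Every customer then has a route of $h+5$ nodes through its channel. The numbers of positive customers of different constraints are independent, each with mean $\mu=MDq^{h+5}$. Conditioning on the candidate's coin bounds each second moment by
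$$q\big[(MDq^{h+4})^2+MD^2q^{h+4}\big]\le2\mu^2/q.$$
The total has mean $2T$. By Chebyshev's inequality it is below $T$ with probability at most $8/(qk)\le\epsilon$. □

For any seed set $S$, call a constraint *covered* if one of its candidates is in $S$. Let $\Sigma_x$ be the set of labels that candidates in $S$ give to $x$. Put
$$\ell(S)=\frac1{2k}\sum_x\deg(x)\,|\Sigma_x|,\qquad\Lambda=\frac{\ln(1/\epsilon)}\epsilon.$$
Call $S$ *informative* if it covers at least an $\epsilon^2/2$ fraction of the constraints and $\ell(S)\le\Lambda$. This can be tested in polynomial time.

**LEMMA 5.2.** *If an informative set exists, the instance has value at least $\epsilon^6/(64\Lambda^2)$.*

*Proof.* The average of $|\Sigma_x|+|\Sigma_y|$ over constraints $(x,y)$ is at most $2\Lambda$. So this sum exceeds $8\Lambda/\epsilon^2$ on at most an $\epsilon^2/4$ fraction of them. At least an $\epsilon^2/4$ fraction are therefore covered and satisfy $|\Sigma_x||\Sigma_y|\le(4\Lambda/\epsilon^2)^2$. Give each variable a uniformly random label from its set, or any label if the set is empty. Each of these constraints is satisfied with probability at least $\epsilon^4/(16\Lambda^2)$. □

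**LEMMA 5.3.** *Suppose that $|S|\le K$ and $S$ is not informative. Let $Y$ count the positive customers whose parent is a tip. With probability at least $1-\epsilon$,*
$$X(S)\le3\epsilon T+Y.$$

*Proof.* At most $\epsilon T$ nodes are not customers. At most $KD=\epsilon T$ customers are seeds or have a seed in their channel. Let $U$ count the remaining positive customers whose parent is in their channel. Each of them is activated at time $h+4$, along a route from a seeded candidate. It suffices to show that $\Pr[U>\epsilon T]\le\epsilon$.

If less than an $\epsilon^2/2$ fraction of the constraints are covered, then $\mathbb EU\le\epsilon^2T$, and Markov's inequality applies.

Otherwise $\ell(S)>\Lambda$. All label nodes $(x,a)$ with $a\in\Sigma_x$ are active by time 1. The root is thus active by time 2 with probability at least $1-e^{-\epsilon\ell(S)}\ge1-\epsilon$. In that event every customer is active by time $h+3$, so $U=0$. □

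**THEOREM 5.1.** *Fix $q\in(0,1)$ and $\zeta\in(0,1)$. Each of the following is NP-hard, even on instances with $k\ge n^{\Omega(1)}$:*

*(a) achieving ratio $\zeta$ for $Q_\alpha$, for any fixed $\alpha\in(q,1)$;*

*(b) achieving ratio $q+\zeta$ for a given capped utility;*

*(c) achieving ratio $1-1/e+\zeta$ for a given capped utility.*

*Parts (a) and (b) hold even if the algorithm may use $\delta n$ seeds against an optimum with $k\le\sqrt n$ seeds, where $\delta>0$ depends only on the fixed parameters.*

*Proof.* Take $\mathcal T$ to be a single node, so that $h=0$ and $D$ is a constant. Duplicate the constraints until $k$ exceeds the original input length. Then $k^2\le n\le k^{O(1)}$. Since $n\le kM(D+4)$, we also have $K\ge\delta n$ for a constant $\delta>0$.

If the root's coin is 0, then $Y=0$. By Lemma 5.3, every set of at most $K$ seeds that is not informative satisfies
$$\Pr[X(S)>3\epsilon T]\le q+\epsilon.\tag{5.5}$$
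Such a set has $\mathbb E\min\{X(S),T\}\le(q+4\epsilon)T$, and it has $Q_\alpha(S)\le3\epsilon T$ for $\alpha>q+\epsilon$.

On a satisfiable instance, Lemma 5.1 shows that the two optima are at least $(1-2\epsilon)T$ and $T$, the latter for $\alpha\le1-2\epsilon$. For small enough $\epsilon$, an algorithm as in (a) or (b) must therefore output an informative set. By Lemma 5.2, there is none when the value is at most a constant $\eta<\epsilon^6/(64\Lambda^2)$. Testing the output decides the gap problem.

Part (c) is the usual reduction. Feige [8] shows that for every $\epsilon>0$ it is NP-hard to distinguish whether $k$ sets cover a universe $\mathcal U$, or any $k$ sets cover at most a $1-1/e+\epsilon$ fraction of it. The sets in his construction have size bounded in terms of $\epsilon$, so $k\le|\mathcal U|=O(k)$.

Let each set point, with probability 1, to $D$ copies of each of its elements. The copies of an element are shared by all sets containing it. If the seeded sets cover $t$ elements, then $q^2Dt\le\sigma(S)\le q^2Dt+k$. A large constant $D$ and the utility $\min\{x,n\}$ give (c). □

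A randomized algorithm for any of these tasks would imply NP = RP. Thus, for $k\ge C\log n$, the ratio in Theorem 4.1(a) and the confidence threshold in Theorem 4.1(b) are both optimal.

## 6 Small Budgets

Theorem 4.1 needs logarithmically many seeds. This section shows why. The obstacle is a tree in which every valuable node is very likely to yield nothing.

Call a path *clean* if all its coins equal 1. The *yield* of a tree node is the number of tips that it reaches by clean paths.

**LEMMA 6.1.** *For $\delta\in(0,1)$ and $R\ge1$ there is an out-tree with all tips at depth $h=O((1+\ln R)/\delta)$, and with $e^{O(h)}$ nodes, in which every node is at least one of the following:*

- *fragile: its yield is nonzero with probability at most $\delta$;*
- *weak: its expected yield is at most $1/R$ times that of the root.*

*Proof.* Let $\Delta=\lceil e/q\rceil$. Let $g$ be a positive integer to be chosen, and put $h=g(1+\lceil\ln R\rceil)$. Write $\mu_i$ for $q^i$ times the number of nodes at depth $i$. Give each node at depth $i$ exactly $\Delta_i$ children, where $\Delta_i=1$ if $q\mu_i\ge e^{(i+1)/g}$, and $\Delta_i=\Delta$ otherwise. Then $\mu_{i+1}=q\Delta_i\mu_i$, and by induction
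$$e^{i/g}\le\mu_i\le\Delta e^{i/g}.$$
The expected yield at depth $i$ is $q\mu_h/\mu_i$. Every node at depth at least $h-g$ is therefore weak.

Let $s_i$ be the probability of nonzero yield at depth $i$, so that $s_i=q(1-(1-s_{i+1})^{\Delta_i})$. For $s\in(0,1]$ and an integer $m\ge1$,
$$\frac{ms}{1-(1-s)^m}\ge1+\frac{(m-1)s}2.$$
Indeed, the left side is the expected number of successes in $m$ trials given at least one, and the first success then has mean position at most $(m+1)/2$. It follows that
$$\frac1{\mu_is_i}\ge\frac1{\mu_{i+1}s_{i+1}}+\frac{\Delta_i-1}{2\mu_{i+1}}.$$

For $i\le h-g$, sum this over the depths $j=i,\dots,i+g-1$. Using $\mu_{j+1}\le e\Delta\mu_i$, $\Delta_j-1\ge\ln\Delta_j$ and $\mu_{i+g}\ge\mu_i/\Delta$, we obtain
$$\frac1{s_i}\ge\frac1{2e\Delta}\sum_{j=i}^{i+g-1}\ln\Delta_j\ge\frac{g\ln(1/q)-\ln\Delta}{2e\Delta}.$$
A suitable $g=O(1/\delta)$ makes all these nodes fragile. □

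**THEOREM 6.1.** *For every $\zeta>0$ there are $c>0$ and arbitrarily large instances with $k\ge c\ln n$ on which the greedy algorithm has ratio at most $\zeta$ for some capped utility.*

*Proof.* Fix $\epsilon\in(0,1/4)$. Take $k$ disjoint copies of the tree of Lemma 6.1 with $\delta=\epsilon/k$ and $R=\epsilon^{-2}$. Give every tip $D$ private customers. All edges have probability 1.

Let $J\ge q^2D$ be the expected number of positive customers obtained by seeding one root. Choose $D=e^{O(k)}$ so that each tree, without its customers, has at most $\epsilon J$ nodes. Add $k$ disjoint out-stars of $\lfloor J/2\rfloor$ nodes each. In total, $n=e^{O(k)}$.

At every greedy step some tree is untouched. Its root gains at least $J$ in $W$, while a star node gains at most $J/2$. So no star node is chosen.

With probability at least $1-\epsilon$, every fragile seed has yield zero. The weak seeds produce at most $\epsilon^2kJ$ positive customers in expectation, and at most $k\le\epsilon kJ$ customers are seeds themselves. Hence $X(S)\le3\epsilon kJ$ with probability at least $1-2\epsilon$.

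For $u(x)=\min\{x,kJ\}$, the greedy set thus has expected utility at most $5\epsilon kJ$. The star centers have expected utility at least $q^2kJ/4$. Take $\epsilon\le\zeta q^2/20$. □

To rule out other algorithms, we use the parameterized inapproximability theorem of Guruswami et al. [10], with its gap amplified by parallel repetition [18]. Together they give the following statement. Assuming the Exponential Time Hypothesis (ETH), for every fixed $\eta>0$ and computable $f$, no algorithm distinguishes value 1 from value at most $\eta$ in time $f(k)$ times a polynomial in the input length. Here $k$ is the number of constraints and the alphabet is unbounded.

**THEOREM 6.2.** *Assume ETH and fix $q\in(0,1)$. No deterministic algorithm that outputs at most $k$ seeds in time $f(k)n^{O(1)}$, with $f$ computable, has a positive constant ratio for all budgets. This holds for capped utilities, and for $Q_\alpha$ with any fixed $\alpha\in(0,1)$.*

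*Proof.* Use the construction of Section 5 with the tree of Lemma 6.1, taking
$$\delta=\frac\epsilon{k+1},\qquad R=\frac{2(k+1)}{\epsilon^2q^3}.$$
The size of the graph is a computable function of $k$ times a polynomial in the input length.

Let $|S|\le k$. Every customer counted by $Y$ is reached by a clean path from the root or from a seed in the tree. There are at most $k+1$ such starting nodes. With probability at least $1-\epsilon$, the fragile ones contribute nothing. Each weak one contributes at most $Nq^{h+2}/R=\epsilon^2T/(k+1)$ in expectation. Hence $\Pr[Y>\epsilon T]\le2\epsilon$.

By Lemma 5.3, if $S$ is not informative then $\Pr[X(S)>4\epsilon T]\le3\epsilon$. Its expected utility with cap $T$ is at most $7\epsilon T$, and $Q_\alpha(S)\le4\epsilon T$ for $\alpha>3\epsilon$. For small $\epsilon$, Lemmas 5.1 and 5.2 complete the reduction as in Theorem 5.1. □

## 7 Further Model Extensions

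**Inspected samples.** Suppose that the seller can *inspect* the sample given to a seed, which sets that seed's coin to 1. Every other node still has quality factor $q$.

**THEOREM 7.1.** *Under the hypotheses of Theorem 4.1, the following hold.*

*(a) In randomized polynomial time one can, with high probability, choose at most $m=\lceil2/(q\epsilon^3)\rceil$ seeds of $S$ whose inspection gives*
$$\Pr[X(S)\ge(1-1/e-2\epsilon)\,\mathrm{OPT}]\ge1-2\epsilon.$$
*The resulting campaign has ratio $q(1-1/e-3\epsilon)$ for every $Q_\alpha$ with $\alpha\in[\epsilon,1-2\epsilon]$.*

*(b) If all seeds are inspected, the ratio is $1-1/e-3\epsilon$ for every $\alpha\in[\epsilon,1-\epsilon]$.*

*Both ratios hold even against competitors whose seeds are all inspected.*

*Proof.* (a) Each $w_s$ is the mean of a variable in $[1,n]$, so it can be estimated within a factor $\sqrt2$ by simulation. Inspect the $m$ seeds with the largest estimates, or all seeds if $k\le m$. Every other seed has $w_s\le2W(S)/m$.

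The mean of $X(S)$ is now at least $\sigma(S)$. By Theorem 3.1 and the law of total variance, its variance is at most
$$(\kappa+2q/m)\,W(S)^2\le2\epsilon^3\,\mathrm{OPT}^2.$$
Chebyshev's inequality gives the probability bound. Lemma 4.2 gives the ratio.

(b) The mean is $W(S)$ and the variance is at most $\epsilon^3W(S)^2$. So $X(S)\ge(1-\epsilon)W(S)$ with probability at least $1-\epsilon$. Apply Lemma 4.2 again. □

**Conditional value at risk.** The mean of the worst $\beta$ fraction of outcomes equals $\max_t\{t-\mathbb E(t-X(S))_+/\beta\}$, and is at most $\mathrm{OPT}$ for every set of $k$ seeds. Under the hypotheses of Theorem 4.1, taking $t=W(S)$ and using (4.4) shows that the greedy set achieves at least $(\beta-(1-q)-\epsilon)W(S)/\beta$. This is a constant ratio for every fixed $\beta>1-q$. For fixed $\beta<1-q$, Lemma 5.1 and (5.5) give a gap between $(1-2\epsilon/\beta)T$ and $3\epsilon T$, so every constant ratio is NP-hard.

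**Other diffusion rules.** Sections 3 and 4 and Theorem 7.1 never use the distribution of an individual list. They need only that the lists are independent of each other and of the coins, and can be sampled efficiently. They therefore hold when negative opinions are added in the same way to any efficiently samplable triggering model [12], including the live-edge form of the linear threshold model.

Two questions remain open. We have not determined the best constant for $Q_\alpha$ when $\alpha<q$, and our results do not cover the boundary case $\alpha=q$.
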